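# The Critical Depth of the Forward Pass in Multi-Layer Convolutional Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-layer convolutional sparse coding (ML-CSC) model of Papyan, Romano and Elad, the forward pass of a convolutional neural network (CNN) is a pursuit algorithm, and its active units should be the atoms that generated the signal. The known guarantees deteriorate exponentially with depth, for the ReLU and for hard thresholding alike. We ask for how many layers this interpretation can hold when the network may learn any weights at all. Suppose the dictionaries have coherence $\mu$, each stripe holds $k\ge49$ non-zeros, and their dynamic range is a sufficiently large constant. For the ReLU the answer is $\Theta(\log(1/\mu)/\log k)$ layers: beyond this depth there is a model on which every choice of weights and biases fails. Hard thresholding, without any training, reaches depth of order $\mu^{-2/(d+2)}$ on $d$-dimensional signals, and this exponent is sharp. Two ReLUs per atom reach the same depth. Doubling the width therefore increases the attainable depth exponentially.

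## 1. Introduction

Papyan, Romano and Elad (2017) identified the forward pass of a CNN with a layered thresholding pursuit for signals of the form $\mathbf X=\mathbf D_1\mathbf\Gamma_1$, $\mathbf\Gamma_1=\mathbf D_2\mathbf\Gamma_2,\dots$, in which every $\mathbf\Gamma_i$ is locally sparse. Their Theorems 8 and 10 give conditions under which hard and soft thresholding find the support of every $\mathbf\Gamma_i$. In both theorems the error bound is multiplied by at least the square root of the local sparsity at each layer. Both therefore certify only a number of layers logarithmic in $1/\mu$. The authors suspected that the bound for hard thresholding was loose, and noted that the biases of a real network are learned and might do better than the theoretical ones.

Later work enlarged the admissible sparsity or changed the algorithm. Murray and Tanner (2018) allow denser representations under random signs, with the same error recursion. Sulam et al. (2018) obtain bounds that do not accumulate, by a pursuit over the product dictionary and under assumptions on its coherence. Aberdam et al. (2019) estimate all layers jointly. Li, Feng and Zhou (2024) build CNNs that emulate iterative solvers, using many network layers per model layer. Ivanitskiy et al. (2026) study support recovery by a single ReLU layer.

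The shrinkage caused by soft thresholding is classical (Fan and Li, 2001). It has motivated firm thresholding (Gao and Bruce, 1997) and activations that imitate hard thresholding (Wang et al., 2016; Rajamanoharan et al., 2024). Price et al. (2024) show that shifted ReLUs are unstable in deep networks at random initialization. To our knowledge, it has not been asked whether training can undo the shrinkage, so that a deep ReLU network keeps one unit per atom and still gets every support right.

We show that in the worst case it cannot. The exponential loss in the original analysis is real for the ReLU, and its order $\sqrt k$ per layer is correct even for arbitrary weights. For hard thresholding the same loss is an artifact. We replace it by a polynomial bound that is sharp in every parameter.

Section 2 recalls the model, and Section 3 defines the critical depth. Section 4 states the main theorems. Section 5 draws consequences for wider networks and for layered basis pursuit, and Section 6 concludes. The main proofs are in the appendices.

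## 2. Background

### 2.1 The ML-CSC Model

Vectors live on a periodic grid $(\mathbb Z/N\mathbb Z)^d$, $d\ge1$, with any number of channels per site. This includes the input. A convolutional dictionary consists of all shifts of finitely many unit-norm filters, supported on a cube of side $n$. Its coherence is the largest absolute inner product of two distinct atoms.

A *patch* is a cube of side $n$, and a *stripe* is a cube of side $2n-1\le N$. We write $\|\cdot\|^{s}_{0,\infty}$ for the largest number of non-zeros in a stripe, and $\|\cdot\|^{p}_{2,\infty}$ for the largest $\ell_2$ norm of a patch.

**Definition 1.** A *model* of depth $K$ and coherence at most $\mu$ is a sequence of convolutional dictionaries $\mathbf D_1,\dots,\mathbf D_K$, each of coherence at most $\mu$. A signal $\mathbf X=\mathbf\Gamma_0$ is *admissible* if, for $1\le i\le K$,
$$\mathbf\Gamma_{i-1}=\mathbf D_i\mathbf\Gamma_i,\qquad \|\mathbf\Gamma_i\|^s_{0,\infty}\le k,\qquad \text{every entry of }\mathbf\Gamma_i\text{ lies in }\{0\}\cup[1,R].$$
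It is observed as $\mathbf Y=\mathbf X+\mathbf E$, with $\|\mathbf E\|^p_{2,\infty}\le\epsilon$.

The coefficients are nonnegative, as befits the ReLU. An atom overlaps only atoms in the stripe centered at its site. Together with Gershgorin's theorem, this gives two standard facts (Papyan, Sulam and Elad, 2017):
$$\|(\mathbf D_i^T\mathbf D_i-\mathbf I)\mathbf\Gamma_i\|_\infty\le\mu kR,\tag{1}$$
$$\|\mathbf D_i\psi\|_2^2\le(1+\mu k)\|\psi\|_2^2\quad\text{if }\operatorname{supp}\psi\subseteq\operatorname{supp}\mathbf\Gamma_i.\tag{2}$$

### 2.2 The Pursuits

Put $\hat{\mathbf\Gamma}_0=\mathbf Y$. *Layered hard thresholding* computes $\hat{\mathbf\Gamma}_i=\mathcal H_{\beta_i}(\mathbf D_i^T\hat{\mathbf\Gamma}_{i-1})$, where $\mathcal H_\beta$ nullifies entries of magnitude at most $\beta$ and keeps the others. A *ReLU network with one unit per atom* computes
$$\hat{\mathbf\Gamma}_i=\operatorname{ReLU}(\mathbf W_i^T\hat{\mathbf\Gamma}_{i-1}+\mathbf b_i),$$
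where $\mathbf W_i$ has the dimensions of $\mathbf D_i$. The matrices $\mathbf W_i$ and the vectors $\mathbf b_i$ are otherwise arbitrary, and need not be convolutional. The choice $\mathbf W_i=\mathbf D_i$, $\mathbf b_i=-\beta_i\mathbf 1$ is nonnegative layered soft thresholding.

## 3. From Stability to Depth

**Definition 2.** A pursuit *succeeds* on a model if $\operatorname{supp}\hat{\mathbf\Gamma}_i=\operatorname{supp}\mathbf\Gamma_i$ for all $i\le K$, all admissible signals and all permitted noise vectors. The *critical depth* $K_{\rm ReLU}$ is the supremum of those $K$ for which every model of depth $K$ and coherence at most $\mu$ has a successful ReLU network with one unit per atom. Define $K_{\rm hard}$ in the same way for layered hard thresholding.

The parameters of the pursuit may depend on the model and on $k,R,\epsilon$. Appending identity layers to a model preserves failure.

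We ask only for the supports. The activations need not approximate the coefficients, and the weights need not resemble the dictionaries. This gives a trained network much more freedom than the thresholding pursuit has.

## 4. Theoretical Study

### 4.1 The Depth of a ReLU Network

The argument of Papyan, Romano and Elad gives the following baseline, which we verify in Appendix A.

**Proposition 3** (Sufficient condition for the ReLU). *If $(2\sqrt k)^{K-1}(\epsilon+2\mu kR)<1/2$, then on every model of depth $K$ and coherence at most $\mu$, the ReLU network with $\mathbf W_i=\mathbf D_i$ and suitable biases succeeds.*

Our main result, proved in Appendix B, is a converse that holds for all weights.

**Theorem 4** (Necessary condition for the ReLU, with arbitrary weights). *Let $k\ge49$, $R\ge150k^{3/2}$ and $0\le\mu\le1$. Let $p$ be the largest power of four with $3p+1\le k$, and put*
$$\lambda=\tfrac29(\sqrt p+1)\ \ge\ \max\{10/9,\ \sqrt k/16\}.$$
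*For every $K$ there is a model of depth $K$ and coherence at most $\mu$ with the following property. If any ReLU network with one unit per atom succeeds on it at noise level $\epsilon$, then*
$$\lambda^{K-1}\,(\epsilon+\mu/2)<1.$$

The mechanism is as follows. A unit that must stay silent under interference of size $t$ has to lower its output by $t$ whenever it is active. Silent units are not lowered, so the resulting offset depends on the support, and the next bias cannot remove it. When the silent units line up with the positive entries of a filter, the next layer sees interference of order $\sqrt k\,t$. The main work is to show that other weights cannot avoid this. We prove that correct supports force the weights close to the dictionaries, and that the remaining freedom does not help on average over a family of signals.

The model itself is benign. All its layers after the first are orthonormal, and for small $\mu$ its representations are unique. The theorem also applies to networks with batch normalization, which is an affine map at inference time.

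### 4.2 The Depth of Layered Hard Thresholding

Define
$$\mathcal E(K)=K^{d/2}\big(\epsilon+\mu Rk^{3/2}K\big).$$

**Theorem 5** (Polynomial stability of layered hard thresholding). *If $\mathcal E(K)\le1/4$, then layered hard thresholding with $\beta_i=1/2$ succeeds on every model of depth $K$ and coherence at most $\mu$. Moreover,*
$$\|\mathbf D_i^T\hat{\mathbf\Gamma}_{i-1}-\mathbf\Gamma_i\|_\infty\le\tfrac87\,\mathcal E(i)\le\tfrac27\qquad(1\le i\le K).$$

The proof, in Appendix C, follows one output entry backwards through the network. It passes from the $\ell_2$ norm to an entrywise norm once for each source of error, whereas the earlier analysis does so at every layer. The factor $K^{d/2}$ is the square root of the volume of the receptive field. Appendix D shows that this factor is necessary, since errors from the whole field can be focused onto one unit.

**Theorem 6** (Sharpness). *For each $d\ge1$ there is a constant $C_d$ with the following property. Let $k\ge5^{d+1}$, $R\ge4$, $\mu k\le1/4$ and $K\ge2(d+2)$. If $\mathcal E(K)\ge C_d$, there are a model of depth $K$ and coherence at most $\mu$, an admissible signal and a permitted noise vector on which layered hard thresholding fails for every choice of thresholds.*

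The four results combine as follows.

**Corollary 7** (The critical depths). *Let $\epsilon=0$, $k\ge\max\{49,5^{d+1}\}$, $R\ge150k^{3/2}$ and $0<\mu Rk^{3/2}\le1/4$. Then*
$$\frac{\log\frac1{4\mu kR}}{\log(2\sqrt k)}\le K_{\rm ReLU}<1+\frac{\log\frac2\mu}{\log\lambda},\qquad K_{\rm hard}=\Theta_d\Big((\mu Rk^{3/2})^{-\frac2{d+2}}\Big).$$

For fixed $k$ and $R$, hard thresholding thus reaches order $\mu^{-2/3}$ layers on one-dimensional signals and order $\mu^{-1/2}$ layers on images. The best ReLU network reaches order $\log(1/\mu)$.

## 5. A Closer Look at the Gap

### 5.1 Two Units per Atom

One might attribute the gap to the discontinuity of $\mathcal H_\beta$. In fact, a second ReLU removes it.

**Corollary 8** (Two ReLUs per atom). *If $\mathcal E(K)\le1/4$, every model of depth $K$ and coherence at most $\mu$ has a $K$-layer ReLU CNN with two units per atom in which, for all admissible signals and permitted noise, each unit is active exactly when its atom is.*

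*Proof.* The firm thresholding function $2\operatorname{ReLU}(z-\frac13)-\operatorname{ReLU}(z-\frac23)$ vanishes for $z\le\frac13$ and equals $z$ for $z\ge\frac23$. By Theorem 5, the pre-activations lie in $[-\frac27,\frac27]$ off the support and are at least $\frac57$ on it. Inductively, this function therefore reproduces hard thresholding, and both ReLUs have the correct support. The coefficients $2$ and $-1$ are absorbed into the next layer's filters. ∎

Differences of two ReLUs are a familiar device (Gao and Bruce, 1997; Hänni et al., 2024). Theorem 4 shows that here no training can substitute for the second unit.

### 5.2 Layered Basis Pursuit

Layered basis pursuit (BP) lets $\hat{\mathbf\Gamma}_i$ minimize $\xi_i\|\mathbf\Gamma\|_1+\frac12\|\mathbf D_i\mathbf\Gamma-\hat{\mathbf\Gamma}_{i-1}\|_2^2$. It is exact without noise, under a coherence condition that does not involve $R$. With noise and at large depth, however, it can be far worse than hard thresholding.

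**Corollary 9.** *Take the model of Theorem 4 with $\mu=0$. If layered BP, with any fixed parameters $\xi_i$, always returns the correct supports and signs, then $\epsilon<\lambda^{1-K}$. On the same model, layered hard thresholding succeeds for all $K$ and all $\epsilon<1/2$.*

*Proof.* The dictionaries are orthogonal, so each BP step is a soft thresholding. When its output is nonnegative, it coincides with a ReLU layer, and Theorem 4 applies. For the second claim, the dictionaries act on each site separately. Neither they nor restriction to the true support increase the $\ell_2$ error at a site. This error stays below $1/2$, so $\beta_i=1/2$ works. ∎

## 6. Conclusion

For $k$ and $R$ as in Theorem 4, a ReLU network whose units stand for the atoms of an ML-CSC model has logarithmic critical depth, however it is trained. Hard thresholding, or a second ReLU per atom, makes the depth polynomial.

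These are worst-case statements about recovering the supports of all layers. They do not restrict a network that only has to get the last layer right. Several questions remain:

1. Does Theorem 4 hold for small $k$ and $R$? We have not optimized its constants.
2. Do skip connections, which our proof excludes, remove the logarithmic barrier?
3. How deep can a network with two units per atom and learned weights go? Corollary 8 is only a lower bound.
4. Does Theorem 6 hold with a bounded number of channels? Our construction uses a number that grows with the depth.

## Appendix A. Sufficient Condition for the ReLU (Proof of Proposition 3)

Put $t_1=\epsilon+\mu kR$ and $t_{i+1}=2\sqrt k\,t_i+\mu kR$. Then $t_i+\mu kR\le(2\sqrt k)^{i-1}(\epsilon+2\mu kR)$, so $t_i<1/2$ for $i\le K$. Choose $\mathbf b_i=-t_i\mathbf 1$.

We claim that $\|\mathbf D_i^T\hat{\mathbf\Gamma}_{i-1}-\mathbf\Gamma_i\|_\infty\le t_i$. For $i=1$ this follows from (1) and Cauchy–Schwarz. If it holds for $i$, then layer $i$ has the correct support and entrywise error at most $2t_i$. Hence $\|\hat{\mathbf\Gamma}_i-\mathbf\Gamma_i\|^p_{2,\infty}\le2\sqrt k\,t_i$, and (1) gives the claim for $i+1$. ∎

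## Appendix B. Necessary Condition for the ReLU (Proof of Theorem 4)

We have $p\ge16$ and $k\le12p$, which give the stated bounds on $\lambda$.

### B.1 The Model

Let $\mathbf J$ denote an all-ones matrix, and let $\mathbf H$ be the $p\times p$ Kronecker power of $\frac12\mathbf J_4-\mathbf I_4$. It is symmetric and orthogonal, its entries are $\pm p^{-1/2}$, and $\mathbf H\mathbf 1=\mathbf 1$. Put
$$h_j=\sqrt p\,\mathbf He_j,\qquad P_j=\{l:h_j(l)=1\}.$$
Then $l\in P_j$ if and only if $j\in P_l$, and $|P_j|=\bar p:=(p+\sqrt p)/2\le5p/8$. With $m=3p$, define
$$\mathbf U=\frac19\begin{pmatrix}7&-4&4\\-4&1&8\\4&8&1\end{pmatrix}\otimes\mathbf H\in\mathbb R^{m\times m}.$$
This matrix is symmetric and orthogonal, and its entries have magnitude at most $2/9$. It fixes $z=(2,2,3)\otimes\mathbf 1$.

All dictionaries act on each site separately. The representations have $m$ main channels and $m'$ auxiliary ones, and $\mathbf D_i=\mathbf U\oplus\mathbf I_{m'}$ for $i\ge2$.

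- If $\mu=0$, take $m'=0$ and $\mathbf D_1=\mathbf I$.
- If $\mu>0$, take $m'=\lfloor1/\mu\rfloor$. Let the atoms $\mathbf d_l$ of $\mathbf D_1$ be the $m+m'$ unit vertices of a centered regular simplex in $\mathbb R^{m+m'-1}$, with the last $m'$ negated. The coherence is $1/(m+m'-1)\le\mu$, and
$$\sum_{l\le m}\mathbf d_l=\sum_{l>m}\mathbf d_l.\tag{3}$$

Let $\mathbf B_i=\mathbf I$ for odd $i$ and $\mathbf B_i=\mathbf U$ for even $i$, and let $a_{i,j}$ be the $j$-th row of $\mathbf B_i$. Let $\mathcal A$ be the set of the $2m$ rows of $\mathbf I$ and $\mathbf U$. We call the numbers $\langle a,s\rangle$, $a\in\mathcal A$, the *coordinates* of $s\in\mathbb R^m$.

Let $\mathcal S$ be the set of $s$ with all coordinates in $\{0\}\cup[1,R]$. Put $\mathcal Z(s)=\{a\in\mathcal A:\langle a,s\rangle=0\}$, and let $\mathcal S^\circ=\{s\in\mathcal S:\mathcal Z(s)=\emptyset\}$. For $s\in\mathcal S$, placing $\mathbf\Gamma_i=(\mathbf B_is,0)$ at a single site gives an admissible signal. It remains admissible if one auxiliary channel is set to $1$ in all layers, since $m+1\le k$.

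Fix a successful network and feed it the noiseless signals with zero auxiliary part. All units outside the main channels of the chosen site output zero. The remaining units therefore compute
$$Z_0(s)=s,\qquad Z_i(s)=\operatorname{ReLU}(T_iZ_{i-1}(s)),$$
for affine maps $T_i:\mathbb R^m\to\mathbb R^m$, with $\mathbf D_1$ absorbed into $T_1$. Success means that $Z_{i,j}(s)=0$ exactly when $a_{i,j}\in\mathcal Z(s)$.

Let $F_i=T_i\circ\dots\circ T_1$, with components $f_{i,j}$, and let $F_0$ be the identity. On $\mathcal S^\circ$ all units are active, so
$$f_{i,j}(s)=Z_{i,j}(s)>0\qquad(s\in\mathcal S^\circ,\ i\ge1).\tag{4}$$

### B.2 The Weights Are Almost Forced

Put
$$\rho=150p^{3/2},\qquad\eta=\frac1{\rho-1},\qquad\delta=\frac1{42p}.$$
Then $5\rho\le R$ and $2\eta\sqrt m\le\delta$.

For $a=e_l$ let $o_a=\rho(z-z_le_l)$, and for $a=\mathbf Ue_l$ let $o_a=\mathbf Uo_{e_l}$. The $a$-coordinate of $o_a$ is zero, and all its other coordinates lie in $[4\rho/3,11\rho/3]$. Consequently, a point within distance $\rho+5$ of $o_a$ has the following properties:

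- It belongs to $\mathcal S^\circ$ if its $a$-coordinate is at least $1$.
- It belongs to $\mathcal S$, with zero set $\{a\}$, if its $a$-coordinate is zero.

Let $C_a=\{o_a+y:\ y\perp a,\ \|y\|_2\le\rho\}$.

Multiplying a unit by a positive constant, and compensating in the next layer, changes no support. We use this freedom in the next lemma.

**Lemma 10.** *After such a rescaling, the following hold for $1\le i\le K$.*

*(a) For every $j$, we have $\langle\nabla f_{i,j},a_{i,j}\rangle=1$ and $\|\nabla f_{i,j}-a_{i,j}\|_2\le\eta$.*

*(b) For $s\in\mathcal S$, we have $Z_i(s)=F_i(s+u_i(s))$, where*
$$u_i(s)=\sum_{a\in\mathcal Z(s)}\nu_aa+r,\qquad\nu_a\ge0,\qquad\|r\|_2\le\delta\sum_a\nu_a.$$

*(c) For $s\in C_a$, the coefficient in (b) satisfies $\nu_a\le2$.*

*Proof.* Parts (b) and (c) hold for $i=0$ with $u_0=0$. Assume that they hold for $i-1$. The pre-activation of layer $i$ is then $F_i(s+u_{i-1}(s))$.

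(a) Write $a=a_{i,j}$, $f=f_{i,j}$ and $\nabla f=ga+w$ with $w\perp a$. Take $s=o_a+\rho w/\|w\|_2\in C_a$, or $s=o_a$ if $w=0$. By (b) and (c),
$$s+u_{i-1}(s)=o_a+y+\tau a,$$
where $y\perp a$, $\|y-(s-o_a)\|_2\le1$ and $0\le\tau\le3$.

The unit is silent at $s$, so $f(o_a+y+\tau a)\le0$. The point $o_a+y+(\tau+1)a$ lies in $\mathcal S^\circ$, so (4) gives $g>0$. Since $o_a+a\in\mathcal S^\circ$ as well,
$$f(o_a)+g>0\ge f(o_a)+\langle w,y\rangle+g\tau\ge f(o_a)+(\rho-1)\|w\|_2.$$
Thus $\|w\|_2<\eta g$. Dividing the unit by $g$ proves (a).

(b) By (a), the linear part $\mathbf L$ of $F_i$ satisfies $\|\mathbf L-\mathbf B_i\|_2\le\eta\sqrt m\le1/2$. It is therefore invertible, and $\|\mathbf L^{-1}-\mathbf B_i^T\|_2\le2\eta\sqrt m\le\delta$. In particular, the $j$-th column of $\mathbf L^{-1}$ is within $\delta$ of $a_{i,j}$.

The ReLU adds to the pre-activation a vector $\zeta\ge0$ supported on the silent units, that is, on those $j$ with $a_{i,j}\in\mathcal Z(s)$. Put $u_i=u_{i-1}+\mathbf L^{-1}\zeta$, and increase each $\nu_{a_{i,j}}$ by $\zeta_j$. This proves (b).

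(c) Let $s\in C_a$. If $a$ is not a row of $\mathbf B_i$, then $\zeta=0$ and nothing changes. Otherwise, let $a=a_{i,j}$ and $f=f_{i,j}$. Then
$$f(s+u_i(s))=0<f(s+a)=f(s)+1.$$
Hence $1>\langle\nabla f,u_i(s)\rangle\ge(1-2\delta)\nu_a$, which gives $\nu_a\le2$. ∎

Parts (a) and (b) imply that, for any layers $t,i$ and any $s\in\mathcal S$,
$$\Big|\langle\nabla f_{t,j},u_i(s)\rangle-\sum_a\nu_a\langle a_{t,j},a\rangle\Big|\le\big(\delta+\eta(1+\delta)\big)\sum_a\nu_a\le2\delta\sum_a\nu_a.\tag{5}$$

### B.3 Margins Are Amplified

When $a_{i,j}\in\mathcal Z(s)$, we call $M_{i,j}(s)=-f_{i,j}(s)$ the *margin* of the unit at $s$. The function $M_{i,j}$ is affine on all of $\mathbb R^m$. Put $c=7/(9\sqrt p)$. For $j\le p$ and $l\in P_j$, we have $\langle a_{i,j},a_{i-1,l}\rangle=\mathbf U_{jl}=c$.

**Lemma 11.** *Let $s\in\mathcal S$ and $j\le p$.*

*(a) If $\mathcal Z(s)=\{a_{i,j}\}$, then $M_{i,j}(s)\ge0$.*

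*(b) If $i\ge2$ and $\mathcal Z(s)=\{a_{i,j}\}\cup\{a_{i-1,l}:l\in P_j\}$, then*
$$M_{i,j}(s)\ge\tfrac{20}{21}\,c\sum_{l\in P_j}M_{i-1,l}(s).$$

*Proof.* (a) Since $Z_{i,j}(s)=0$, we have $M_{i,j}(s)=\langle\nabla f_{i,j},u_i(s)\rangle$. This is nonnegative by (5).

(b) In the expansion of $u_{i-1}(s)$, let $\alpha_l$ be the coefficient of $a_{i-1,l}$ and $\gamma$ that of $a_{i,j}$. Put $\alpha=\sum_l\alpha_l$. For $l\in P_j$, the equality $Z_{i-1,l}(s)=0$ and (5) give
$$M_{i-1,l}(s)=\langle\nabla f_{i-1,l},u_{i-1}(s)\rangle\le\alpha_l+c\gamma+2\delta(\alpha+\gamma).$$
Summing over $l$,
$$\sum_{l\in P_j}M_{i-1,l}(s)\le(1+2\delta\bar p)\,\alpha+\bar p\,(c+2\delta)\,\gamma.$$
The pre-activation of unit $(i,j)$ is nonpositive, so
$$M_{i,j}(s)\ge\langle\nabla f_{i,j},u_{i-1}(s)\rangle\ge(c-2\delta)\,\alpha+(1-2\delta)\,\gamma.$$

It remains to compare coefficients. For $\alpha$, we have $2\delta\bar p+2\delta/c\le\frac1{21}(\frac58+\frac9{28})<\frac1{21}$, which implies $\frac{20}{21}c(1+2\delta\bar p)\le c-2\delta$. For $\gamma$, we have $c\bar p(c+2\delta)\le2c^2\bar p<0.76<1-2\delta$. ∎

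### B.4 Averaging over Signals

Lemma 11 compares margins at one signal, and a network could try to make a margin large at one signal and small at another. We exclude this by averaging.

For $x,y\in\mathbb R^p$, put $\chi=(9\mathbf Hy-7x)/8$ and
$$s(x,y)=\big(x,\ 35\sqrt p\,\mathbf 1-\chi,\ 35\sqrt p\,\mathbf 1+\chi\big).$$
Direct multiplication gives $\mathbf Us(x,y)=s(y,x)$. If $x,y\in[0,25]^p$, then $\|\chi\|_\infty\le34\sqrt p$, so the last $2p$ entries lie in $[4,69\sqrt p]$. Hence $s(x,y)\in\mathcal S$ whenever all entries of $x$ and $y$ lie in $\{0\}\cup[1,25]$, and its zero coordinates are exactly the zeros of $x$ and $y$.

For $j\le p$, define the affine function
$$\varphi_{i,j}(x,y)=M_{i,j}(\mathbf B_is(x,y)).$$
At the point $\mathbf B_is(x,y)=\mathbf B_{i-1}s(y,x)$, the first $p$ coefficients are $x$ in layer $i$ and $y$ in layer $i-1$. With $\kappa=p/(2\bar p)\in[4/5,1)$, consider the pairs
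$$\begin{aligned}
A_j&=\big(10(\mathbf 1-e_j),\ \ 8(\mathbf 1-h_j)\big),\\
Q_j&=\big(8\kappa(\mathbf 1-e_j),\ \ 10(\mathbf 1-\mathbf 1_{P_j}/\bar p)\big),\\
Q'_j&=\big((20\kappa-15)(\mathbf 1-e_j),\ \ 25(\mathbf 1-\mathbf 1_{P_j}/\bar p)-12(\mathbf 1-h_j)\big).
\end{aligned}$$
All their entries lie in $\{0\}\cup[1,25]$. The only zero of $Q_j$ and of $Q'_j$ is $x_j$, while $A_j$ also has $y_l=0$ for $l\in P_j$.

We have $Q_j=\frac35A_j+\frac25Q'_j$. Lemma 11(a), applied at $Q'_j$, therefore gives
$$\varphi_{i,j}(Q_j)\ge\tfrac35\,\varphi_{i,j}(A_j).\tag{6}$$
For $i\ge2$, Lemma 11(b), applied at $A_j$, gives
$$\varphi_{i,j}(A_j)\ge\tfrac{20}{21}\,c\sum_{l\in P_j}\varphi_{i-1,l}\big(8(\mathbf 1-h_j),\,10(\mathbf 1-e_j)\big).\tag{7}$$

Now
$$\sum_{j\in P_l}h_j=\frac12\sum_j(1+h_l(j))\,h_j=\frac{\sqrt p}2\mathbf 1+\frac p2e_l.$$
It follows that the average of $\big(8(\mathbf 1-h_j),10(\mathbf 1-e_j)\big)$ over $j\in P_l$ is exactly $Q_l$.

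Put $\Psi_i=\sum_{j\le p}\varphi_{i,j}(Q_j)$. Sum (6) and (7) over $j$, exchange the order of summation, and use that $\varphi_{i-1,l}$ is affine. The result is
$$\Psi_i\ge\tfrac35\cdot\tfrac{20}{21}\,c\,\bar p\,\Psi_{i-1}=\lambda\Psi_{i-1}.\tag{8}$$

### B.5 The First and Last Layers

Let $s=\mathbf B_Ks(Q_j)$. Its only zero coordinate is $a_{K,j}$, and the others lie in $[4,R-1]$. Thus $s+a_{K,j}\in\mathcal S^\circ$. By (4) and Lemma 10(a), $f_{K,j}(s)+1>0$. Hence $\Psi_K<p$.

Next let $s=s(Q_j)$. Let $\omega_l$ be the inner product of $\mathbf d_l$ with the rescaled weight vector of unit $(1,j)$, so that $(\omega_1,\dots,\omega_m)=\nabla f_{1,j}$. By Lemma 10(a),
$$\omega_j=1,\qquad\sum_{l\le m}\omega_l\ge1-\eta\sqrt m\ge\tfrac12.$$
If $\mu>0$, then (3) gives an auxiliary index $l$ with $\omega_l\ge1/(2m')\ge\mu/2$. Set that auxiliary coefficient to $1$; if $\mu=0$, skip this step. Then add the noise $\epsilon\mathbf d_j$.

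Unit $(1,j)$ must remain silent, so $f_{1,j}(s)+\mu/2+\epsilon\le0$. Hence $\Psi_1\ge p(\epsilon+\mu/2)$. Together with (8), this gives
$$\lambda^{K-1}p\,(\epsilon+\mu/2)\le\Psi_K<p.\qquad∎$$

## Appendix C. Polynomial Stability (Proof of Theorem 5)

Assume inductively that the layers before $i$ have the correct supports. Let $\Pi_t$ be the coordinate projection onto $\operatorname{supp}\mathbf\Gamma_t$, with $\Pi_0=\mathbf I$. Put $\mathbf\Delta_0=\mathbf E$ and $\mathbf\Delta_t=\mathbf D_t^T\hat{\mathbf\Gamma}_{t-1}-\mathbf\Gamma_t$. Hard thresholding leaves retained entries unchanged, so for $t\le i$,
$$\mathbf\Delta_t=(\mathbf D_t^T\mathbf D_t-\mathbf I)\mathbf\Gamma_t+\mathbf D_t^T\Pi_{t-1}\mathbf\Delta_{t-1}.$$
Fix any entry $j$ of layer $i$. Define $\psi_i=e_j$ and $\psi_{t-1}=\Pi_{t-1}\mathbf D_t\psi_t$. Unrolling the recursion gives
$$\mathbf\Delta_i(j)=\langle\psi_0,\mathbf E\rangle+\sum_{t=1}^i\big\langle\psi_t,(\mathbf D_t^T\mathbf D_t-\mathbf I)\mathbf\Gamma_t\big\rangle.\tag{9}$$

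We have $\|\mathbf D_i\psi_i\|_2=1$ and $\mu kK\le\mathcal E(K)\le1/4$. By (2), every $\psi_t$ satisfies
$$\|\psi_t\|_2\le(1+\mu k)^{K/2}\le e^{1/8}<\tfrac87.$$
For $t<i$, the vector $\psi_t$ is supported in a cube of side $(i-t)(n-1)+1$, which is covered by $i^d$ patches. Therefore $|\langle\psi_0,\mathbf E\rangle|\le\frac87i^{d/2}\epsilon$. For $t\ge1$, the vector $\psi_t$ has at most $ki^d$ non-zeros, so $\|\psi_t\|_1\le\frac87\sqrt k\,i^{d/2}$.

Substituting these bounds and (1) into (9) yields $|\mathbf\Delta_i(j)|\le\frac87\mathcal E(i)\le\frac27$. The threshold $1/2$ then selects the correct support at layer $i$. ∎

## Appendix D. Sharpness (Proof of Theorem 6)

We first build a model from local matrices that need not be shift invariant, and make it convolutional at the end.

**Parameters.** Let $q=\lfloor(5^{-d}k-1)/2\rfloor\ge2$. Then $5^d(2q+1)\le k$ and $q-1\ge k/(7\cdot5^d)$. Put
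$$\alpha=\mu(q-1)\le\tfrac14,\qquad r=R/2,\qquad\sigma=r\sqrt{2q}\,\alpha.$$
Note that $\sigma\ge c_d\,\mu Rk^{3/2}$ for some $c_d>0$. Let $L\ge2$ be the smallest integer with
$$L^{d/2}\big(3^{-d/2}\epsilon+\sigma L\big)>1.\tag{10}$$
The integer $\lfloor K/(d+2)\rfloor$ is at least $\max\{2,K/(2d+4)\}$, so it satisfies (10) once $C_d$ is large enough. Hence $(d+2)L\le K$.

Also $\alpha L\le1/2$. This is clear for $L=2$. For $L>2$, minimality gives $\sigma(L-1)\le1$, so $\alpha L\le2/(r\sqrt{2q})\le1/2$.

Take $N=\max\{L,5\}$. Each site has two groups of $q$ channels and one reference channel, whose basis vector is $e_*$. Put $v=(\mathbf 1_q,\mathbf 1_q,0)$ and $g=(\mathbf 1_q,-\mathbf 1_q,0)/\sqrt{2q}$.

In all layers before the last one constructed below, every channel is active. We may suppose that thresholding finds these supports, since otherwise it has already failed. It then leaves the pre-activations of these layers unchanged.

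**Accumulating the error.** Let
$$\mathbf G=\mathbf I+\mu\big[(\mathbf J_q-\mathbf I_q)\oplus(\mathbf I_q-\mathbf J_q)\oplus0\big].$$
This matrix is positive definite with unit diagonal, so $\mathbf G^{1/2}$ is a dictionary of coherence $\mu$. Use it at every site in layers $1,\dots,L$, and let $\mathbf\Gamma_L=rv+e_*$ at every site. The entries of $\mathbf\Gamma_t$ are $1$ and $r(1\pm\alpha)^{(L-t)/2}$. They lie in $[1,R]$ because $\alpha L\le1/2$.

Add the noise $3^{-d/2}\epsilon g$ at every site. At each site the estimate is then $\hat{\mathbf\Gamma}_L=\mathbf G^L\mathbf\Gamma_L+3^{-d/2}\epsilon\,\mathbf G^{L/2}g$. Its reference entry is $1$, and its component along $g$ is
$$\theta=r\sqrt{2q}\,\frac{(1+\alpha)^L-(1-\alpha)^L}2+3^{-d/2}\epsilon\,\frac{(1+\alpha)^{L/2}+(1-\alpha)^{L/2}}2\ \ge\ \sigma L+3^{-d/2}\epsilon.$$

**Focusing it.** The next $d(L-1)$ layers are orthogonal. They rotate the $g$-components of neighboring sites and fix everything orthogonal to these components.

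Work in the cube $\{0,\dots,L-1\}^d$. On each line parallel to the first axis, step $t$ acts on sites $t-1$ and $t$, and maps $(\sqrt t\,\theta,\theta)$ to $(0,\sqrt{t+1}\,\theta)$. After $L-1$ steps, the last site of each line carries $\sqrt L\,\theta$. Repeat along the other axes. One corner of the cube ends with $g$-component $L^{d/2}\theta$, which exceeds $1$ by (10).

The dictionaries are the transposes of these rotations. The true representations have no $g$-component, so they all equal $\mathbf\Gamma_L$.

**Exposing it.** The last dictionary is, at each site, an orthonormal basis consisting of $g$, $e_*$ and $2q-1$ further vectors. Choose the latter so that $v$ has the coordinate $\sqrt{2q/(2q-1)}$ along each of them. The true coefficients are then $0$ for $g$, $1$ for $e_*$, and lie in $[1,R]$ for the other atoms.

At the corner, the inactive atom $g$ has pre-activation greater than $1$, while the active atom $e_*$ has pre-activation $1$. No threshold gives the correct support. We have used at most $(d+2)L\le K$ layers, and we append identities to reach $K$.

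**Making it convolutional.** Each layer above is a matrix with blocks $\mathbf M(c,c')$ indexed by sites. These blocks vanish unless $c$ and $c'$ differ by at most one in every direction.

Give the channels an additional index $c$ ranging over the grid. Define the block between $(x,c)$ and $(x',c')$ to be $\mathbf M(c,c')$ if $x-c=x'-c'$, and zero otherwise. This matrix is convolutional in $x$, with $n=3$. It is a direct sum of copies of $\mathbf M$, indexed by $x-c$, so it has the same coherence.

Place the signal and the noise on the copy $x=c$. Each stripe then has at most $5^d(2q+1)\le k$ non-zeros, and each noise patch has norm $\epsilon$. The pursuit fails on this copy exactly as before. ∎

## References

A. Aberdam, J. Sulam and M. Elad. Multi-layer sparse coding: the holistic way. *SIAM Journal on Mathematics of Data Science*, 2019.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 2001.

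H.-Y. Gao and A. G. Bruce. WaveShrink with firm shrinkage. *Statistica Sinica*, 1997.

K. Hänni, J. Mendel, D. Vaintrob and L. Chan. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.

M. I. Ivanitskiy, J. Jasper, E. J. King and D. G. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

J. Li, H. Feng and D.-X. Zhou. Convergence analysis for deep sparse coding via convolutional neural networks. arXiv:2408.05540, 2024.

M. Murray and J. Tanner. Towards an understanding of CNNs: analysing the recovery of activation pathways via deep convolutional sparse coding. arXiv:1806.09888, 2018.

V. Papyan, Y. Romano and M. Elad. Convolutional neural networks analyzed via convolutional sparse coding. *Journal of Machine Learning Research*, 18(83):1–52, 2017.

V. Papyan, J. Sulam and M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. *IEEE Transactions on Signal Processing*, 65:5687–5701, 2017.

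I. Price, N. Daultry Ball, S. C. H. Lam, A. C. Jones and J. Tanner. Deep neural network initialization with sparsity inducing activations. *ICLR*, 2024.

S. Rajamanoharan et al. Jumping ahead: improving reconstruction fidelity with JumpReLU sparse autoencoders. arXiv:2407.14435, 2024.

J. Sulam, V. Papyan, Y. Romano and M. Elad. Multi-layer convolutional sparse modeling: pursuit and dictionary learning. *IEEE Transactions on Signal Processing*, 2018.

Z. Wang, Q. Ling and T. S. Huang. Learning deep $\ell_0$ encoders. *AAAI*, 2016.
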